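# A Short Proof for Unbounded Search with Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown positive integer $N$ is to be found by comparisons, each answered wrongly, independently, with a known constant probability $0<p<1/2$. Gan, Wirth and Zhang [SWAT 2022] showed that failure probability $Q$ can be achieved with $(\log_2 N)/(1-H(p))$ queries plus lower-order terms, where $H$ is the binary entropy and $\log Q^{-1}\in o(\log N)$. Their proof combines four earlier search algorithms.

We prove their theorem with a single loop and no search subroutine. For every $N\ge1$ and $0<Q<1/2$, with probability at least $1-Q$ the loop returns $N$ within
$$\frac{\log_2 N+O\big(\sqrt{\log N\log Q^{-1}}\big)+O(\log Q^{-1})}{1-H(p)}$$
queries, with hidden constants depending only on $p$. The loop is the classical randomized median search, stopped when an unnormalized weight reaches $2/Q$. Its analysis consists of one identity and the inequalities of Ville and Hoeffding. A second short argument, which needs only Hoeffding's inequality, gives the same bound for a deterministic algorithm.

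**Keywords and phrases** Noisy binary search, unbounded search, query complexity

## 1 Introduction

In the *predecessor problem* we have a sorted sequence $s_1,s_2,\ldots$ and a value $v\ge s_1$. We want the *target index* $N$, the last index with $s_N\le v$. A *query* names an index $x$ and asks whether $s_x\le v$. If the target index is $j$, the truthful answer is
$$F_j(x)=\begin{cases}-1&\text{if }x\le j,\\ +1&\text{if }x>j.\end{cases}$$
Only queries are counted. Logarithms are binary, except for $\ln$.

**The Unbounded Setting.** No upper bound on $N$ is available, and the cost is measured as a function of $N$. Any positive index may be queried, so a finite sequence is regarded as padded with $+\infty$.

**The Noisy Setting.** Answers may be false, according to the following model.

▶ **Definition 1.** *Fix a constant $0<p<1/2$, known to the algorithm. If the $t$-th query is $x$, its answer is $\xi_tF_N(x)$. The signs $\xi_1,\xi_2,\ldots$ are independent of each other and of the algorithm's coins, and each equals $-1$ with probability $p$.*

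**The UnboundedNoisy Setting.** Here both difficulties are present. Given $0<Q<1/2$, an algorithm must succeed with probability at least $1-Q$ for each fixed $N$. We write $H(p)=-p\log p-(1-p)\log(1-p)$. All hidden constants depend only on $p$.

### 1.1 Our contributions

The main result of Gan, Wirth and Zhang [9, Theorem 5] solves UnboundedNoisy with
$$\frac{1}{1-H(p)}\left(\sum_{i=1}^{k}\log^{(i)}N+O(\log\log N)+O\Big(\sqrt{\log N\log Q^{-1}}\cdot\log\frac{\log N}{\log Q^{-1}}\Big)+O\Big(k\log\frac kQ\Big)\right)\tag{1}$$
queries. Here $\log^{(i)}$ is the $i$-fold logarithm, $k=\log^*N$, and their standing assumption is $\log Q^{-1}\in o(\log N)$. We give a short proof of the following.

▶ **Theorem 2.** *Fix $0<p<1/2$. For all $0<Q<1/2$ and $N\ge1$, with probability at least $1-Q$ the randomized algorithm **Threshold** returns $N$ after at most*
$$\frac{1}{1-H(p)}\Big(\log N+O\big(\sqrt{\log N\log Q^{-1}}\big)+O(\log Q^{-1})\Big)\tag{2}$$
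*queries.*

Bound (2) implies (1) term by term whenever $\log N\ge2\log Q^{-1}$, and hence under the assumption of [9]. The algorithm behind (1) needs no coins, so we also give a separate proof that keeps this feature.

▶ **Theorem 3.** *Under the same assumptions, the deterministic algorithm **Interleave** has the guarantee of Theorem 2.*

In [9], bound (1) is called a worst-case bound. The count there presupposes that the subroutines return correct indices, so it concerns successful runs. Both of our algorithms can be made to obey (2) on *every* successful run, and no correct algorithm can obey such a bound on all runs (Remark 10).

The proof of Theorem 2 also yields the bounded-domain result [9, Theorem 2] and an explicit expected cost.

▶ **Corollary 4.** *Fix $0<p<1/2$ and let $0<Q<1/2$.*

*(a) If the sequence has known length $n$, failure probability $Q$ can be achieved by a randomized algorithm that obeys (2), with $n$ in place of $N$, on all runs.*

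*(b) In UnboundedNoisy, the expected number of queries of **Threshold** is at most*
$$\frac{\log N+2\log\log(N+2)+\log Q^{-1}+3}{1-H(p)}.$$

We do not treat the lower bound of [9] or its saving of a factor $1-Q$ in expected cost, which are separate results.

## 2 Related Work

Bentley and Yao [2] gave a nearly optimal unbounded search without noise, and Feige et al. [8] solved bounded noisy search with $O(\log(n/Q))$ queries. The sharp coefficient $1/(1-H(p))$ for the bounded problem appears in the work of Burnashev and Zigangirov [3] and of Ben-Or and Hassidim [1]. For UnboundedNoisy, Dereniowski et al. [6] and Epa et al. [7] obtained $O(\log(N/Q))$.

The proof in [9] adapts the graph search of [6] to binary answers and applies [8] to the resulting shortlist. It calls this two-stage procedure at each level of the recursion of [2], and finds the depth of the recursion by another unbounded noisy search.

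The shortest route we can assemble from published results still has two phases. One first finds $\lceil\log N\rceil$ by a cruder unbounded noisy search, and then runs a sharp bounded search of Dereniowski, Łukasiewicz and Uznański [4, 5]. Our proofs need no such reduction (Table 1).

**Table 1** Routes to the sharp leading term in UnboundedNoisy.

| Route | Structure | Search results used |
|---|---|---|
| Gan, Wirth and Zhang [9] | depth search, then about $\log^*N$ two-stage searches | [2], [8], two algorithms of [6] |
| Reduction to a bounded domain | range search, then bounded search | an unbounded noisy search, and [4] or [5] |
| Section 4 | one randomized loop | none |
| Section 5 | one deterministic loop with majority checks | none |

Most of our ingredients are known. Querying the posterior median is due to Horstein [12]. The random choice between the two queries next to the median is the rule of [3]; see [16] for an English account. Both [3] and Nowak [13] study the ratio of the wrong indices' weight to the target's weight. The preprint [4] measures progress by a total weight with some indices excluded, and treats the target's weight by Hoeffding's inequality and Wald's identity, as we do. Decaying initial weights are used for unbounded search in [6].

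The closest work is the conference version [5] of [4]. As we recall it, without having rechecked its proofs, it uses the rule of [3] on a bounded domain and bounds the expected weight outside the target. We therefore claim no priority for the inequality in Lemma 9.

The simplification in Section 4 comes from the stopping rule. An absolute threshold on unnormalized weights requires no domain size or time horizon, and Ville's inequality makes it valid for each fixed target. The rule is an analogue of threshold decoding for feedback codes, as used by Polyanskiy, Poor and Verdú [14].

Section 5 uses the weight-preserving update found in Gretta and Price [10], and their observation that the median must often be a correct answer. They screen the medians in a later phase. We instead let each query serve both to bisect and to test the current median.

## 3 Preliminaries: Medians and Weights

Put $\varepsilon=1-2p=\mathbb E\,\xi_t$, $C=1-H(p)$ and $\Gamma=(1+\varepsilon)/(1-\varepsilon)$. We use two standard inequalities.

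▶ **Fact 5** (Hoeffding [11]). *If $S$ is a sum of $T$ independent variables, each confined to an interval of length $\ell$, then $\Pr[S\le\mathbb ES-a]\le e^{-2a^2/(T\ell^2)}$ for all $a>0$.*

▶ **Fact 6** (Ville [15]). *If $Z_0,Z_1,\ldots$ is a nonnegative supermartingale with $Z_0\le1$, then $\Pr[\exists t: Z_t\ge a]\le1/a$ for all $a>0$.*

Both algorithms keep a positive weight $\mu(j)$ for each index $j$, and $\mu_t$ denotes the weights after $t$ rounds. The initial weights are
$$\pi(j)=\frac1{\log(j+1)}-\frac1{\log(j+2)}\ \ge\ \frac1{(j+1)(\log(j+2))^2},$$
where the inequality uses $\log(1+u)\ge u$ on $[0,1]$. They telescope to a total of $1$. For the analysis, put
$$\Lambda=\log\frac{2}{Q\,\pi(N)}\ \le\ \log N+2\log\log(N+2)+\log Q^{-1}+2.\tag{3}$$

Given positive weights with a finite total, their *median* $m$ is the least index such that $1,\ldots,m$ carry at least half of the total. Let $L=\sum_{j<m}\mu(j)$ and $R=\sum_{j>m}\mu(j)$, and define
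$$f(j)=\begin{cases}+1&\text{if }j<m,\\ (R-L)/\mu(m)&\text{if }j=m,\\ -1&\text{if }j>m.\end{cases}$$

▶ **Lemma 7.** *We have $|f(m)|\le1$ and $\sum_j\mu(j)f(j)=0$. For $j\ne m$, we have $F_j(m)=F_j(m+1)=f(j)$.*

**Proof.** Neither $L$ nor $R$ exceeds half of $L+\mu(m)+R$, so $|R-L|\le\mu(m)$. The sum equals $L+(R-L)-R$. The last claim is immediate from the definition of $F_j$. ◀

The weight of the target will be governed by the random walk
$$S_t=\sum_{i=1}^t\log(1+\varepsilon\xi_i).$$

▶ **Lemma 8.** *Let $d=(\log\Gamma)^2\ln(2/Q)/(2C)$. For $B>0$, let $T(B)=\lceil(\sqrt B+\sqrt d)^2/C\rceil$. Then $S_{T(B)}>B$ with probability at least $1-Q/2$. If $B\le\log N+O(\log\log(N+2)+\log Q^{-1})$, then $T(B)$ is bounded by (2).*

**Proof.** Write $T=T(B)$. The steps of the walk are independent, lie in an interval of length $\log\Gamma$, and have mean $(1-p)\log(2-2p)+p\log(2p)=C$. By Fact 5, with probability at least $1-Q/2$,
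$$S_T>CT-\sqrt{dCT}=\sqrt{CT}\,\big(\sqrt{CT}-\sqrt d\big)\ge B.$$
The second claim follows from $CT\le B+2\sqrt{Bd}+d+1$, since $d=O(\log Q^{-1})$, $\log\log(N+2)=O(1+\sqrt{\log N})$ and $\log Q^{-1}>1$. ◀

## 4 Unbounded Noisy Search

### 4.1 Algorithm Threshold

Each round makes one query next to the median. Weights of indices that agree with the answer are multiplied by $1+\varepsilon$, and the others by $1-\varepsilon$. The weights are never normalized.

**Algorithm 1** Threshold.

```
1: μ ← π
2: while μ(j) < 2/Q for every j do
3:     compute m and f from μ
4:     x ← m+1 with probability (1+f(m))/2, and x ← m otherwise
5:     query x, and let y be the answer
6:     μ(j) ← μ(j)·(1 + ε·y·F_j(x)) for every j
7: return the least j with μ(j) ≥ 2/Q
```

For the analysis, let the loop run forever, ignoring its exit test. Let $Z_t=\sum_{j\ne N}\mu_t(j)$ be the total weight of the wrong indices. A round at most doubles each weight, so all sums below converge absolutely.

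▶ **Lemma 9.** *The sequence $Z_0,Z_1,\ldots$ is a supermartingale.*

**Proof.** Condition on the first $t-1$ rounds, which fix $\mu=\mu_{t-1}$, $m$ and $f$. Then $\mathbb E\,F_j(x)=f(j)$ for every $j$: for $j=m$ by line 4, and otherwise by Lemma 7.

If $j\ne N$, then $j$ and $N$ are not both the median, so one of $F_j(x)$ and $F_N(x)$ is constant. Since $y=\xi_tF_N(x)$, it follows that $\mathbb E[yF_j(x)]=\varepsilon f(N)f(j)$. Using $\sum_j\mu(j)f(j)=0$, we get
$$\mathbb E[Z_t-Z_{t-1}]=\varepsilon^2f(N)\sum_{j\ne N}\mu(j)f(j)=-\varepsilon^2\mu(N)f(N)^2\le0.\qquad◀$$

**Proof of Theorem 2.** By Lemma 9 and Fact 6, with probability at least $1-Q/2$ we have $Z_t<2/Q$ for all $t$. In that case no wrong index ever reaches the threshold.

Round $t$ multiplies the weight of $N$ by exactly $1+\varepsilon\xi_t$, whichever query is made. Hence $\mu_t(N)=\pi(N)2^{S_t}$. By Lemma 8, with probability at least $1-Q/2$ this exceeds $\pi(N)2^\Lambda=2/Q$ at $t=T(\Lambda)$.

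When both events occur, the algorithm returns $N$ within $T(\Lambda)$ queries. By (3) and Lemma 8, this number is bounded by (2). ◀

### 4.2 Consequences

**Proof of Corollary 4.** For (a), take $\pi$ uniform on $\{1,\ldots,n\}$. The proof above applies with $\Lambda=\log(2n/Q)$, and we may abort after $T(\Lambda)$ queries because this number is now known. A query to $n+1$ has a known truthful answer and can be simulated with a coin.

For (b), the algorithm stops no later than the first time $\tau$ with $S_\tau\ge\Lambda$. Each step of the walk is less than $1$, so Wald's identity for bounded stopping times gives $C\cdot\mathbb E\min(\tau,t)=\mathbb E\,S_{\min(\tau,t)}\le\Lambda+1$. Let $t\to\infty$ and apply (3). ◀

▶ **Remark 10** (Worst-case cost). Let $T_j$ be the query bound proved for target $j$. Modify either algorithm to report failure whenever it would return $j$ after more than $T_j$ queries. Its guarantee is unchanged, and every successful run now obeys (2).

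Failed runs cannot be included. Suppose an algorithm never makes more than $T$ queries when the target is $1$. Every finite answer sequence has positive probability under that target, so the same limit holds under all targets. For each outcome of its coins the algorithm then has at most $2^T$ possible outputs. Its success probabilities, summed over all targets, are thus at most $2^T$, and cannot all exceed $1/2$.

## 5 Unbounded Noisy Search Without Coins

By Lemma 7, the queries $m$ and $m+1$ have the same truthful answer unless $m=N$. We use the freedom to choose between them to test whether $m=N$.

A *check* of index $m$, opened in round $t$, consists of $r_t$ queries to $m$ followed by $r_t$ queries to $m+1$, where
$$r_t=\lceil2\varepsilon^{-2}\ln(8t^2/Q)\rceil.$$
It *accepts* if the first group of answers has a negative sum and the second a positive sum. A check advances only in rounds in which its index is the median, so several checks may be open at once.

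**Algorithm 2** Interleave.

```
1: μ ← π
2: for t = 1, 2, ... do
3:     compute m and f from μ
4:     if m has no open check, open one
5:     make the next query of that check, and let y be the answer
6:     μ(j) ← μ(j)·(1 + ε·y·f(j)) for every j
7:     if the check is complete, close it, and return m if it accepts
```

**Proof of Theorem 3.** Again let the loop run forever.

*All checks are correct.* The check that receives an answer is chosen before the noise of that answer is drawn. We may therefore generate the noise by drawing in advance a block of $2r_t$ independent signs for each $t$, to be read in order by the check opened in round $t$, if there is one.

By Fact 5, each half of block $t$ has a nonpositive sum with probability at most $e^{-\varepsilon^2r_t/2}\le Q/(8t^2)$. Since $\sum_tQ/(4t^2)<Q/2$, with probability at least $1-Q/2$ all halves have positive sums. In that case a completed check accepts exactly when its index is $N$.

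*The check of $N$ completes in time.* By Lemma 7, line 6 keeps the weights positive and their total equal to $1$. If $m\ne N$ in round $t$, it multiplies $\mu(N)$ by $1+\varepsilon\xi_t$. If $m=N$, the factor is at least $1-\varepsilon\ge(1+\varepsilon\xi_t)/\Gamma$. So if $N$ is the median in $V_t$ of the first $t$ rounds, then
$$1\ \ge\ \mu_t(N)\ \ge\ \pi(N)\,2^{S_t}\,\Gamma^{-V_t}.\tag{4}$$

Take $B=\Lambda+c\log(\Lambda/Q)$ with $c\ge1$, and let $T=T(B)$. Since $\Lambda\ge\log(2/Q)>2$, we have $T=O(c\Lambda)$ and $r_T=O(\log c+\log(\Lambda/Q))$, with constants independent of $c$. Thus a large enough $c$, depending only on $p$, ensures $B\ge\Lambda+2r_T\log\Gamma$.

By Lemma 8, $S_T>B$ with probability at least $1-Q/2$. Since $\pi(N)2^\Lambda>1$, inequality (4) then forces $V_T>2r_T$. The first check of $N$ is therefore opened by round $T$, has length at most $2r_T$, and is complete by round $T$.

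When both events occur, the algorithm returns $N$ within $T$ queries. By (3), $B\le\log N+O(\log\log(N+2)+\log Q^{-1})$, so Lemma 8 bounds $T$ by (2). ◀

## 6 Conclusion

For a known constant error probability, unbounded noisy search needs no reduction to bounded search. Weighted bisection runs directly on the positive integers, and either an absolute threshold or interleaved majority checks tells it when to stop. Both algorithms use the value of $p$ in their updates. It would be interesting to find an equally short proof of the sharp leading term when $p$ is unknown.

## References

1. M. Ben-Or and A. Hassidim. The Bayesian learner is optimal for noisy binary search (and pretty good for quantum as well). In *Proc. FOCS*, pages 221–230, 2008.
2. J. L. Bentley and A. C.-C. Yao. An almost optimal algorithm for unbounded searching. *Information Processing Letters*, 5(3):82–87, 1976.
3. M. V. Burnashev and K. Sh. Zigangirov. An interval estimation problem for controlled observations. *Problemy Peredachi Informatsii*, 10(3):51–61, 1974.
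4. D. Dereniowski, A. Łukasiewicz, and P. Uznański. Noisy searching: simple, fast and correct. arXiv:2107.05753, 2021 preprint.
5. D. Dereniowski, A. Łukasiewicz, and P. Uznański. Noisy (binary) searching: simple, fast and correct. In *Proc. STACS*, LIPIcs 327, article 29, 2025.
6. D. Dereniowski, S. Tiegel, P. Uznański, and D. Wolleb-Graf. A framework for searching in graphs in the presence of errors. arXiv:1804.02075, 2018.
7. N. S. Epa, J. Gan, and A. Wirth. Result-sensitive binary search with noisy information. In *Proc. ISAAC*, pages 60:1–60:15, 2019.
8. U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5):1001–1018, 1994.
9. J. Gan, A. Wirth, and X. Zhang. An almost optimal algorithm for unbounded search with noisy information. In *Proc. SWAT*, LIPIcs 227, pages 25:1–25:15, 2022.
10. L. Gretta and E. Price. Sharp noisy binary search with monotonic probabilities. In *Proc. ICALP*, LIPIcs 297, article 75, 2024.
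11. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.
12. M. Horstein. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9(3):136–143, 1963.
13. R. D. Nowak. The geometry of generalized binary search. arXiv:0910.4397, 2009.
14. Y. Polyanskiy, H. V. Poor, and S. Verdú. Feedback in the non-asymptotic regime. *IEEE Transactions on Information Theory*, 57(8):4903–4925, 2011.
15. J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
16. Z. Wang, N. Ghaddar, B. Zhu, and L. Wang. Noisy sorting capacity. arXiv:2202.01446, 2022.
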